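\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tauref}{\tau^\mathrm{ref}}
\newcommand{\tausyn}{\tau^\mathrm{syn}}
\newcommand{\taueff}{\tau^\mathrm{eff}}
\newcommand{\eps}{\varepsilon}
\newcommand{\expect}[1]{\left\langle #1 \right\rangle}

\title{In the high-conductance state,\\ LIF sampling networks can select the wrong mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of leaky integrate-and-fire neurons in the high-conductance state, with one neuron per binary variable and independent background input. For two strongly competing assemblies whose parameters are proportional to those of a Boltzmann machine, we determine which assembly wins, up to a logarithmic factor in the criterion. It need not be the more probable one, even if the weights tend to zero and the local fields stay bounded. We then allow arbitrary biases and weights, without self-connections. For an explicit four-layer Boltzmann machine that is sufficiently large and has sufficiently strong total coupling, every such network either answers some easy single-variable query barely above chance or worse, or concentrates on the wrong mode of some posterior. The results hold for exponential and rectangular synaptic kernels and for any spike timing of the clamped neurons.
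\end{abstract}

The variability of cortical activity is often interpreted as the trace of a sampling process \cite{fiser}. In the framework of \emph{neural sampling} \cite{buesing}, neuron $i$ represents a binary random variable (RV) $z_i$, which equals $1$ during the refractory time $\tauref$ after each spike. For a Boltzmann target with symmetric zero-diagonal weights $W$ and biases $B$, each neuron has to respond to its local field $v_i$ with a logistic function:
\begin{equation}
\pi(z)\propto\exp\big(\tfrac12 z^TWz+B^Tz\big)\ ,\qquad
\pi(z_i=1\,|\,z_{\setminus i})=\frac1{1+\exp(-v_i)}\ ,\qquad v_i=B_i+\sum_jW_{ij}z_j\ .
\end{equation}
Abstract neurons with an exponential firing hazard and rectangular postsynaptic potentials (PSPs) sample from $\pi$ exactly \cite{buesing}. Petrovici et al.\ \cite{source,pre} found that deterministic leaky integrate-and-fire (LIF) neurons have a nearly logistic response when background input puts them into a \emph{high-conductance state} (HCS). They proposed such networks as samplers and, with the observed neurons clamped, as a substrate for Bayesian inference.

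The remaining error has been approached in several ways. One is to attribute it to the PSP shape. In simulations with up to $500$ neurons, deviations were found mainly in states of low probability, while the dominant modes were preserved \cite{pre}, and making the PSPs more rectangular reduces the error \cite{probst}. Another is to train the network's weights directly \cite{kungl}. Neither approach comes with a guarantee for large networks.

The response function is a further source of error. Kades and Pawlowski \cite{kades} observed numerically that small deviations from the logistic shape propagate through a network, and proposed self-excitation as a remedy. In evolutionary game theory, it is known that Gaussian and logistic choice noise can select different equilibria \cite{blume,sandholm,dokumaci}. These results concern memoryless updates with prescribed interactions. They do not cover spiking dynamics with colored noise, and they leave open whether other weights could compensate.

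The question that matters for inference is whether a network that is nearly right for each neuron is at least right about the dominant mode, or can be trained to be. Here, we show that in general the answer to both parts is no. The failure already occurs in the regime that looks most favorable: many weak synapses, bounded local fields and, if desired, ideal rectangular PSPs.

Our argument compares the fluctuations needed to leave a mode with those needed to return to it, as in Freidlin--Wentzell theory \cite{fw} and Ellison's radius--coradius method \cite{ellison}. Take an assembly $P$ of $p$ neurons with bias $\eps e$, which suppresses a rival assembly through weights $-\eps$. The rival can take over if a sizeable part of $P$ is pushed down by about $\eps e$, or if about $e$ of its own neurons are pushed up by about $\eps p$. With logistic tails, both events have a negative log-probability of order $\eps pe$, which is the log-weight of the mode. In the HCS the tails are Gaussian, and the two costs become $p(\eps e)^2$ and $e(\eps p)^2$. This suggests that the network ranks modes by
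\begin{equation}\label{eq:S}
pe\min(p,e)\qquad\text{instead of}\qquad pe\ .
\end{equation}

To make this precise, consider $K$ neurons. The \emph{drive} of neuron $i$ is the total current that would flow if its membrane were at the threshold $\vartheta$, in units of the standard deviation $\sigma$ of the background current:
\begin{equation}
D_i(t)=X_i(t)+\mu_i(t)\ ,\qquad \mu_i(t)=b_i+\sum_jw_{ij}s_{ij}(t)\ .
\end{equation}
The backgrounds $X_i$ are independent and stationary. The synaptic trace $s_{ij}(t)$ is the sum (additive synapses) or the maximum (renewing synapses) of $\kappa(t-t'-d_{ij})$ over the spikes $t'$ of neuron $j$. The kernel $\kappa\ge0$ is causal, right-continuous with left limits, and bounded by a decaying exponential. It is normalized so that $s_{ij}\le1$. The delays $d_{ij}\in(0,d_{\max}]$ may be arbitrarily small. We treat two neuron models.

\emph{Model I} is the HCS limit $\taueff\to0$ of \cite{source}. Each $X_i$ is an Ornstein--Uhlenbeck (OU) process with mean $0$, variance $1$ and correlation time $\tausyn$. A neuron fires as soon as it is not refractory and $D_i\ge0$. Unequal noise amplitudes can be absorbed into $b$ and $w$. We assume that $\kappa$ is bounded away from zero on some interval $[t_0,t_0+\tauref)$.

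\emph{Model II} is the conductance-based LIF neuron itself, $C_\mathrm m\dot u=\sum_xg_x(t)(E_x-u)$, with threshold $\vartheta$, reset $\varrho<\vartheta$ and refractory time $\tauref$. The bias is set by constant conductances. Reversal, reset and initial potentials are bounded below by a fixed $E_\mathrm{inh}$. The background consists of an excitatory and an inhibitory Poisson train, each of rate $\nu$, acting through exponential synapses with time constant $\tausyn$. Their weights are fixed and give opposite currents at threshold, so $X_i$ is shot noise with jumps $\pm(\nu\tausyn)^{-1/2}$. By an HCS we mean that $\nu\ge\nu_0$ is large and that the signal cannot exceed the mean excitatory background current:
\begin{equation}\label{eq:hcs}
R:=\max_i\Big(|b_i|+\sum_j|w_{ij}|\Big)\le\sqrt{\nu\tausyn}\ .
\end{equation}
Here $\kappa$ must be bounded away from zero on an interval longer than $\tauref$. In Model I, $R$ is unrestricted.

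Both models admit exponential, alpha-shaped and rectangular kernels. All statements below apply to both, and to every initial state. Constants may depend on the fixed neuron and synapse parameters, but not on $K$, $b$, $w$ or $\nu$.

Our first result concerns free-running networks. Consider the restricted Boltzmann machine formed by two assemblies $P$ and $Q$ of sizes $p$ and $q$, with
\begin{equation}\label{eq:rbm}
W_{ij}=-\eps\ \text{ between $P$ and $Q$}\ ,\qquad B_i=\eps e\ \text{ on }P\ ,\qquad B_i=\eps f\ \text{ on }Q\ ,\qquad \eps>0,\ \ e,f\ge1\ .
\end{equation}
A network is an \emph{$\alpha$-proportional translation} of \eqref{eq:rbm} if it has the same connections between distinct neurons and all ratios $b_i/B_i$ and $w_{ij}/W_{ij}$ lie in $[1/\alpha,\alpha]$. Self-connections with $|w_{ii}|\le b_i/2$ are allowed. The biases below are large, so this includes linear translation rules with a fixed offset, such as those of \cite{pre,probst}.

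Fix $\delta\in(0,\frac12)$. The network is \emph{in mode $P$} at time $t$ if at most $\delta q$ neurons of $Q$ have $z_i=1$ and at least $(1-\delta)p$ neurons of $P$ have positive drive. In Model I, positive drive implies $z_i=1$. A sample of the target is \emph{in mode $Q$} if at least $(1-\delta)q$ RVs of $Q$ and at most $\delta p$ RVs of $P$ equal $1$.

\begin{theorem}[Mode selection]\label{thm:select}
For every $\alpha\ge1$ and $\delta$ there is an $M$ with the following property. Put $\Lambda=\ln(q/e+p/f)$, and assume that the competition and the biases are strong:
\[
p\ge Mf\ ,\qquad q\ge Me\ ,\qquad \eps\min(e,f)\ge M\Lambda\ .
\]
If
\begin{equation}\label{eq:law}
pe\min(p,e)\ \ge\ M\Lambda\; qf\min(q,f)\ ,
\end{equation}
then at every sufficiently late time, each $\alpha$-proportional translation of \eqref{eq:rbm} is in mode $P$ with probability at least $1-6\exp(-\min(e,f))$.
\end{theorem}

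The assumptions preceding \eqref{eq:law} are symmetric in the two assemblies. The theorem therefore establishes the ranking \eqref{eq:S} in both directions, up to the factor $M\Lambda$. This ranking favors a small, strongly supported assembly over a large one whose total support is greater.

\begin{corollary}\label{cor:prior}
For every $\alpha$ and $\delta$ there is a sequence of machines \eqref{eq:rbm} with $K\to\infty$, weights of order $1/K$ and uniformly bounded local fields for which the following holds. With probability $1-O(\exp(-cK))$ for some $c>0$, the target is in mode $Q$, whereas every $\alpha$-proportional translation is in mode $P$ at any sufficiently late time.
\end{corollary}

Since the fields are bounded, one fixed rate $\nu$ satisfies \eqref{eq:hcs} along the whole sequence.

A single wrong preference could be corrected by retuning the biases. An inference network, however, must answer many queries with the same parameters. A \emph{query} fixes the values of some RVs and leaves the others free. Neurons observed as $0$ are silenced, so their traces vanish. Neurons observed as $1$ fire persistently, so their traces stay in $[\lambda,1]$, where $\lambda>0$ is the constant of Appendix I. We assume nothing else about their spike times, which may be chosen in the network's favor for each query. The network estimates the posterior probability of $z_i=1$ by $\bar z_i(t)=t^{-1}\int_0^t\Pr[z_i(t')=1]\,dt'$.

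Let $\pi_{n,\eps}$ be the Boltzmann machine with zero biases and four layers of $n$ RVs each,
\begin{equation}\label{eq:dbm}
E_U\ \overset{+\eps}{\longleftrightarrow}\ U\ \overset{-\eps}{\longleftrightarrow}\ V\ \overset{+\eps}{\longleftrightarrow}\ E_V\ ,
\end{equation}
in which adjacent layers are fully connected with the weights shown. It describes two competing populations, each with its own sensory layer.

\begin{theorem}[Arbitrary weights]\label{thm:any}
For all $\gamma,\delta\in(0,\frac12)$ there is a $\Gamma$ (and a $\nu_0$ in Model II) with the following property. Let $n\ge\Gamma$ and $\eps n\ge\Gamma$. Consider any network with one neuron per RV of $\pi_{n,\eps}$, arbitrary biases, and arbitrary, possibly asymmetric weights with $w_{ii}=0$, subject to \eqref{eq:hcs} in Model II. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] In some query with a single free RV, one value has posterior probability at least $1-\delta$, but the network's estimate of this probability has upper limit less than $\frac12+\gamma$.
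\item[(ii)] In some query there are disjoint nonempty sets $P,Q$ of free RVs such that the posterior is in mode $Q$, whereas at every sufficiently late time the network is in mode $P$. Each statement holds with probability at least $1-\exp(-n/\Gamma)$.
\end{enumerate}
\end{theorem}

The choice $\eps=\Gamma/n$ again gives vanishing weights and bounded fields. For small $\delta$, alternative (i) is easy to avoid. In Model I, for example, take $b=0$, $w=W$, equal delays and synchronously clamped neurons. Then $\mu_i(t)$ has the sign of $v_i$ and magnitude at least $\lambda|v_i|$, so single-variable queries with large $|v_i|$ are answered almost perfectly. By the theorem, this local competence forces the collective failure (ii).

\begin{corollary}\label{cor:minimax}
Let $\gamma\in(0,\frac14)$, and let $n$, $\eps n$ and, in Model II, $\nu$ be sufficiently large. Every network as in Theorem~\ref{thm:any} has a query and a free RV with
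\[
\limsup_{t\to\infty}\big|\bar z_i(t)-\pi_{n,\eps}(z_i=1\,|\,\text{observations})\big|\ \ge\ \tfrac12-2\gamma\ .
\]
A suitable network without any recurrent synapses keeps all these errors below $\frac12+\gamma$.
\end{corollary}

A nearly logistic response therefore does not imply nearly correct sampling. The weights of well-separated modes depend on the tails of the response, where an accurate fit in the bulk says little, and the HCS makes these tails Gaussian. Within the architecture considered here, neither rectangular PSPs nor any learning rule can remove the resulting worst-case error.

Our constants are large and not optimized, so there is no conflict with the simulations in \cite{source,pre}. Theorem~\ref{thm:any} concerns the worst query and does not say that a single fixed distribution cannot be learned. Its assumptions also show where a remedy can be sought: in self-connections \cite{kades}, in auxiliary neurons, or in background input that is correlated or has heavier tails.

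\section*{Appendix I: Neurons, synapses and background}

The proofs use only the three properties established here. The symbols $c,C>0$ denote constants that may change from line to line, and $\tau=\tausyn$. In Model II we take $\nu_0\tau\ge1$.

\medskip\noindent\textbf{(H1)} \emph{A neuron can fire at $t$ only if $D_i(t)\ge0$ or $D_i(t-)\ge0$. There are a unit of time, with $\tauref\le1$, and a $\lambda\in(0,1]$ such that:
\begin{itemize}
\item $s_{ij}(t)\le2^{-a}$ if $j$ has not fired in $[t-a,t]$, for $a=1,2,\dots$;
\item $s_{ij}(t),s_{ij}(t-)\ge\lambda$ if $D_j\ge1$ throughout $[t-1,t)$.
\end{itemize}}

\begin{proof}
In Model I, the first claim holds by definition, and $D_j(t)\ge0$ implies $z_j(t)=1$. In Model II, outside the refractory period,
\[
C_\mathrm m\dot u=\sigma D+g_\mathrm{tot}(\vartheta-u)\ ,\qquad g_\mathrm{tot}\ge0\ ,\qquad\sigma\propto\sqrt\nu\ .
\]
Hence $u$ cannot reach $\vartheta$ while $D<0$. Moreover, if $D\ge x>0$ on a closed interval of length
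\begin{equation}\label{eq:charge}
\Delta_\nu(x)=C_\mathrm m(\vartheta-E_\mathrm{inh})/(\sigma x)\ ,
\end{equation}
then $z=1$ somewhere in that interval. Note that $\Delta_\nu(x)\to0$ as $\nu\to\infty$.

While $D_j\ge1$, the gaps between spikes are thus at most $\tauref$ in Model I and $\tauref+\Delta_\nu(1)$ in Model II. For large $\nu_0$, after a bounded transient, some argument $t-t'-d_{ij}$ then always lies in the interval on which $\kappa$ is bounded below. Let $\lambda$ be that lower bound. The upper bound on $s_{ij}$ follows from the exponential decay of $\kappa$ and the minimal spacing $\tauref$ of spikes. Both bounds take the stated form if the unit of time is large enough.
\end{proof}

We use this unit from now on.

\medskip\noindent\textbf{(H2)} \emph{The $X_i$ are independent stationary Markov processes. For $x\ge0$, for integers $1\le T\le Y$ and for $|x'|\le Y$,}
\begin{align}
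\Pr\Big[\sup_{[0,2]}|X_i|\ge x\Big]&\le2\exp\big(-c\min(x,R)^2\big)\ ,\label{eq:tail}\\
\Pr\big[\pm X_i\ge Y\text{ on }[1,T]\ \big|\ X_i(0)=x'\big]&\ge\exp(-CTY^2)\ .\label{eq:push}
\end{align}

\begin{proof}
Let $\eta=(\nu\tau)^{-1/2}\le1$ in Model II and $\eta=0$ in Model I. For $|h|\eta\le1$ we have $\expect{\exp(hX)}\le\exp(h^2)$. This is clear for a Gaussian. For shot noise, Campbell's formula gives
\[
\ln\expect{\exp(hX)}=2\nu\int_0^\infty\big[\cosh\big(h\eta\exp(-t/\tau)\big)-1\big]dt\le\nu\tau\eta^2h^2=h^2\ .
\]
The process $\exp(t/\tau)X(t)$ is a martingale. With $c_0=\exp(-2/\tau)$, Doob's inequality yields
\[
\Pr\Big[\sup_{[0,2]}X\ge x\Big]\le\exp(h^2-c_0hx)\ .
\]
For $x\le R$, the choice $h=c_0x/2$ is admissible by \eqref{eq:hcs}. Symmetry and monotonicity in $x$ give \eqref{eq:tail}.

For \eqref{eq:push}, take the positive sign. Add a drift $h=C'Y$ to $X$ on $[0,T]$. In Model II, do so by raising the excitatory rate by $h/\eta$. The relative entropy $\mathcal H$ of the new law with respect to the old one is $T\tau h^2/4$ in Model I. In Model II it is at most $T(h/\eta)^2/\nu=T\tau h^2$.

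Under the new law, the mean of $X(t)$ is at least $c_1h-Y$ for $t\ge1$, where $c_1=\tau(1-\exp(-1/\tau))$. The centered process $Z$ has variance at most $1+\tau\eta h/2$, and $\exp(t/\tau)Z(t)$ is a martingale. Doob's inequality on each unit interval and $T\le Y$ give
\[
\Pr{}_{\!\mathrm{new}}\Big[\sup_{[0,T]}|Z|\ge c_1h/2\Big]\le CT(1+h)/h^2\le2C/C'\ .
\]
For large $C'$, the event in \eqref{eq:push} therefore has new probability at least $\frac12$. By the entropy inequality, its original probability is at least $\exp(-2\mathcal H-2\ln2)$.
\end{proof}

\noindent\textbf{(H3)} \emph{For every $\gamma\in(0,\frac12)$ there are $x_0\in\mathbb R$, $d>0$ and, in Model II, $\nu_0$ such that}
\begin{align*}
\mu_i(t)\le x_0+d\ \text{ for all }t\quad&\Longrightarrow\quad\limsup_{t\to\infty}\bar z_i(t)<\tfrac12+\gamma\ ,\\
\mu_i(t)\ge x_0-d\ \text{ for all }t\quad&\Longrightarrow\quad\liminf_{t\to\infty}\bar z_i(t)>\tfrac12-\gamma\ .
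\end{align*}

\begin{proof}
Fix an integer $H>4/\gamma$ and divide time into half-open blocks of length $H\tauref$. Let $N_x$ be the largest number of times in a block, pairwise at least $\tauref$ apart, at which the OU process satisfies $X\ge-x$. The function $F(x)=\expect{N_x}/H$ increases from $0$ to $1$. It is continuous, because by the Cameron--Martin theorem the law of $X+x$ on a block is continuous in total variation. Choose $x_0$ with $F(x_0)=\frac12$, and $d$ with $|F(x_0\pm2d)-\frac12|<\gamma/4$. Each spike contributes $\tauref$ to the active time, so it suffices to bound the expected number of spikes per block.

In Model I, $\mu_i\le x_0+d$ allows at most $N_{x_0+d}$ spikes in a block. If $\mu_i\ge x_0-d$, then $z_i=1$ at each of the times counted by $N_{x_0-d}$. These belong to distinct spikes, at most one of which precedes the block. The two limits are thus at most $F(x_0+d)$ and at least $F(x_0-d)-1/H$, respectively.

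In Model II, Donsker's theorem and the central limit theorem for the initial value show that the shot noise $X^\nu$ converges in law to the OU process as $\nu\to\infty$. Along any sequence of rates, we may couple the processes so that the convergence is almost surely uniform on a block. If $\mu_i\le x_0+d$, the spike count is bounded by the analogue of $N_{x_0+d}$ for $X^\nu$ and its left limits. This is eventually at most $N_{x_0+2d}$.

For the lower bound, let $N'_\nu$ be the largest number of closed intervals in the block, of length $\Delta_\nu(d/2)$ and separated by gaps of at least $\tauref$, on which $X^\nu\ge-x_0+3d/2$. If $\mu_i\ge x_0-d$, then \eqref{eq:charge} gives at least $N'_\nu-1$ spikes. Since the OU path is continuous, the times counted by $N_{x_0-2d}$ can be spread slightly apart and widened into such intervals. Hence $\liminf_\nu N'_\nu\ge N_{x_0-2d}$. All these counts are at most $H$ and depend only on the background. Fatou's lemma, applied in both directions, proves the claim for large $\nu_0$.
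\end{proof}

\section*{Appendix II: Leaving and entering a mode}

Both theorems rest on the following lemma. It needs the signals only up to constant factors, which is why PSP shapes and spike phases play no role. It also allows each neuron its own \emph{gain} $g_i$.

\begin{lemma}\label{lem:trap}
For all $L\ge1$ and $\delta\in(0,\frac12)$ there is an $M$ with the following property. Let the free neurons form disjoint sets $P'$ and $Q$, let $P\subseteq P'$, and put $p=|P|$, $q=|Q|$. Let $e,f\ge1$ satisfy $q\ge e$ and $p\ge Mf$. Suppose there are $g_i>0$ such that, whatever values in $[0,1]$ the traces of the free neurons take,
\begin{equation}\label{eq:signal}
\mu_i\ge g_i\Big(\frac eL-L\sum_{j\in Q}s_{ij}\Big)\quad(i\in P')\ ,\qquad
\mu_i\le g_i\Big(Lf-\frac1L\sum_{j\in P'}s_{ij}\Big)\quad(i\in Q)\ .
\end{equation}
Let $g\le\min_{P\cup Q}g_i$. Let $J$ be a set of neurons and $g'\ge\max_Jg_i$, where either
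\[
\text{(a)}\quad J=Q\ \text{ and }\ y=g'f\ ,\qquad\text{or}\qquad\text{(b)}\quad J\subseteq P',\ \ |J|\ge Mf\ \text{ and }\ y=g'q\ .
\]
With $\Lambda=\ln(2+q/e)$, assume
\begin{equation}\label{eq:costs}
\min(ge,gf,y)\ge M\Lambda\ ,\qquad S:=g^2pe\min(p,e)\ge M\Lambda|J|y^2\ .
\end{equation}
Then at every sufficiently late time, the network is in mode $P$ with probability at least $1-6\exp(-\min(e,f))$.
\end{lemma}

\begin{proof}
Here $c,C$ may also depend on $L$ and $\delta$, but not on $M$, which we take large. Put
\[
r=\frac{\delta e}{12L^2}\ ,\qquad T=\big\lceil\log_2(8L^2q/e)\big\rceil\le C\Lambda\ ,\qquad\xi_P=\frac{ge}{4L}\ ,\qquad\xi_Q=\frac{\lambda gp}{4L}\ .
\]
Setting the free traces in \eqref{eq:signal} to $0$ or to $1$ shows that $R\ge g\max(p,e)/(2L)$. In particular, $R\ge\xi_P,\xi_Q$ and $R\ge cM\Lambda$.

Window $\ell$ is the interval $[\ell,\ell+1)$. A neuron of $P$ or $Q$ is \emph{calm} in window $\ell$ if $\sup_{[\ell-1,\ell+1]}|X_i|$ is less than $\xi_P$ or $\xi_Q$, respectively. A window is \emph{regular} if at most $\delta p$ neurons of $P$ and at most $r$ neurons of $Q$ are not calm. It is \emph{sparse} if at most $r$ neurons of $Q$ fire in it.

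\medskip\noindent\emph{Step 1: persistence.} Suppose that windows $\ell-T-1,\dots,\ell-1$ are sparse and that window $\ell$ is regular. We claim that window $\ell$ is sparse and that its calm neurons of $P$ have $D_i\ge1$ throughout it.

Let $t^*$ be the first spike of a calm neuron of $Q$ in window $\ell$, with $t^*=\ell+1$ if there is none. For $t\in[\ell-1,t^*)$, group the neurons of $Q$ by the window of their last spike up to $t$. The window containing $t$ and each of the $T$ preceding ones contribute at most $r$ neurons. By (H1), their traces are at most $1,1,\frac12,\frac14,\dots$, and all remaining traces are at most $2^{-T}$. Thus
\[
\sum_{j\in Q}s_{ij}(t)\le3r+q2^{-T}\le e/(2L^2)\ .
\]
By \eqref{eq:signal}, $\mu_i(t)\ge2\xi_P$ for $i\in P$. Every calm neuron of $P$ therefore has $D_i\ge\xi_P\ge1$ on $[\ell-1,t^*)$.

Suppose $t^*<\ell+1$. By (H1), at least $p/2$ neurons of $P$ have traces at least $\lambda$ at $t^*$ and $t^*-$. Since $p\ge Mf$, every $i\in Q$ then has $\mu_i\le g_i(Lf-\lambda p/(2L))\le-\xi_Q$. A calm neuron of $Q$ thus has negative drive and cannot fire at $t^*$. This contradiction proves the claim.

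\medskip\noindent\emph{Step 2: irregular windows are rare.} We use the Chernoff bound: of $N$ independent events, each of probability at most $\rho$, at least $x>0$ occur with probability at most $(3N\rho/x)^x$. By \eqref{eq:tail} and $q/r\le C\exp\Lambda$, a window is irregular with probability at most
\begin{equation}\label{eq:irregular}
\big[C\exp(-cg^2e^2)\big]^{\delta p}+\big[C\exp(\Lambda-cg^2p^2)\big]^{r}\le2\exp(-cS)\ .
\end{equation}
The prefactors are absorbed because $ge,gp\ge M\Lambda$ and $\Lambda>1$.

\medskip\noindent\emph{Step 3: entering the mode.} An \emph{attempt} occupies an interval $[\ell,\ell+T+3]$ with integer $\ell$. Put $Y=2Ly$, so that $T+3\le Y$, and let $J'=\{j\in J:|X_j(\ell)|\le Y\}$.

In case (a), call the attempt \emph{admissible} if $|J\setminus J'|\le r$. In case (b), call it admissible if $|J'|\ge|J|/2$ and if, for each $\ell'=\ell+2,\dots,\ell+T+2$, at most $r$ neurons of $Q$ have $\sup_{[\ell'-1,\ell'+1]}|X_i|\ge gf$. Each of the single-neuron exceedances involved has probability at most $2\exp(-cM^2\Lambda^2)$. By the Chernoff bound, an attempt is inadmissible with probability at most
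\[
(T+1)\exp(-cM^2\Lambda^2r)+\exp(-|J|)\le\beta:=2\exp(-\min(e,f))\ .
\]

An admissible attempt \emph{succeeds} if, throughout $[\ell+1,\ell+T+3]$, all $j\in J'$ have $X_j\le-Y$ in case (a), or $X_j\ge Y$ in case (b). Condition on the backgrounds of $J$ up to time $\ell$ and on the entire backgrounds of all other neurons. This determines admissibility. By \eqref{eq:push}, an admissible attempt succeeds with conditional probability at least
\[
\omega:=\exp(-C_1\Lambda|J|y^2)\le\exp(-\min(e,f))\ ,
\]
where $C_1\ge1$ does not depend on $M$.

A success makes the $T+1$ windows $\ell+2,\dots,\ell+T+2$ sparse, whatever the previous network state. In case (a), the neurons of $J'$ have $\mu_j\le Ly<Y$ and cannot fire. In case (b), they have $\mu_j\ge-Ly$, hence $D_j\ge1$, so their traces are at least $\lambda$ in these windows. Every $i\in Q$ then has $\mu_i\le g_i(Lf-\lambda Mf/(2L))\le-gf$. By admissibility, at most $r$ neurons of $Q$ fire per window.

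\medskip\noindent\emph{Step 4: comparison.} Let $N=\lceil2/\omega^2\rceil$. For large $t$, place $N$ consecutive attempts so that the last ends at $\lfloor t\rfloor$. By Markov's inequality, fewer than $N/2$ are admissible with probability at most $2\beta$. By successive conditioning, the probability that at least $N/2$ are admissible and none succeeds is at most $(1-\omega)^{N/2}\le\omega$. By \eqref{eq:irregular} and \eqref{eq:costs}, the probability of an irregular window between the first attempt and window $\lfloor t\rfloor$, inclusive, is at most
\[
2\big(N(T+3)+1\big)\exp(-cS)\le C\omega^{-3}\,\omega^{cM/C_1}\le\omega\ .
\]

Outside these events, Step 3 supplies $T+1$ consecutive sparse windows, and Step 1 applies to every later window up to and including $\lfloor t\rfloor$. Since $\tauref\le1$, at most $2r\le\delta q$ neurons of $Q$ have $z_i(t)=1$. At least $(1-\delta)p$ neurons of $P$ have $D_i(t)\ge1$. The excluded probability is at most $2\beta+2\omega\le6\exp(-\min(e,f))$.
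\end{proof}

\section*{Appendix III: Mode selection}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
An $\alpha$-proportional translation satisfies \eqref{eq:signal} with $P'=P$, $g_i=\eps$ and $L=2\alpha$. Let $M_1\ge2$ be the constant of Lemma~\ref{lem:trap}, and take $M=2M_1^2$ and $g=g'=\eps$. If $f\le q$, use case (a), in which $|J|y^2=\eps^2qf^2$. If $f>q$, use case (b) with $|J|=\lceil M_1f\rceil\le p$, in which $|J|y^2\le2M_1\eps^2fq^2$. In both cases $y\ge\eps\min(e,f)$. The $\Lambda$ of the theorem is at least that of the lemma, so its assumptions imply \eqref{eq:costs}.
\end{proof}

We next describe a family of targets that prefer the other mode.

\begin{lemma}\label{lem:target}
Let $a,f\ge1$ be integers. Consider \eqref{eq:rbm} on assemblies $P'$ and $Q$ with
\[
e=af\ ,\qquad|P'|\le2af\ ,\qquad q=6a^2f\ ,\qquad\eps f\ge4\ln(8a/\delta)\ .
\]
Let $z^*$ equal $1$ on $Q$ and $0$ on $P'$. With probability at least $1-\exp(-\delta af)$, a sample differs from $z^*$ in fewer than $\delta af$ RVs.
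\end{lemma}

\begin{proof}
Let $x$ and $x'$ count the ones in $P'$ and $Q$. A state has log-weight $\eps(ex+fx'-xx')$ and Hamming distance $\Delta=x+q-x'$ from $z^*$. The function
\[
fq-(ex+fx'-xx')-f\Delta/2
\]
is affine in each variable. At the corners of $[0,2af]\times[0,q]$ it takes the values $0$, $fq/2$, $2af(q-e-f/2)$ and $(a^2-a)f^2$. It is therefore nonnegative on this rectangle, and $\pi(z)\le\pi(z)/\pi(z^*)\le\exp(-\eps f\Delta/2)$. Summing over states gives
\[
\pi(\Delta\ge\delta af)\le\exp\big(-\tfrac14\eps f\,\delta af\big)\,\big(1+\exp(-\eps f/4)\big)^{8a^2f}\le\exp(-2\delta af+\delta af)\ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prior}]
Take $p=e=af$, $q=6a^2f$ and $\eps=a/f$. Then $\Lambda=\ln(7a)$, $\eps f=a$, and $pe\min(p,e)$ is $a/6$ times $qf\min(q,f)$. For a sufficiently large fixed integer $a$, Theorem~\ref{thm:select} and Lemma~\ref{lem:target} both apply for every $f$. Now let $f\to\infty$. We have $K=(a+6a^2)f$, and all local fields are bounded by $a^2+6a^3$.
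\end{proof}

\section*{Appendix IV: Arbitrary weights}

We first show that correct answers to easy queries determine the signal of a neuron up to a gain and constant factors. For $i\in U\cup V$, let $E$ be its sensory layer and $H$ the competing layer. For a set $A$ of other neurons, consider the query that sets $A$ to $1$, leaves $i$ free and sets the rest to $0$. Its local field is $v_i=\eps(|A\cap E|-|A\cap H|)$. For an integer $m\ge1$, call this query an \emph{$m$-test} if $|v_i|\ge\eps m$. The test is \emph{passed} if the network's estimate for the more probable value has upper limit at least $\frac12+\gamma$. Let $x_0$ and $d$ be as in (H3).

\begin{lemma}\label{lem:calib}
There is an $L_1\ge1$, depending on $\gamma$, with the following property. Suppose that $n\ge L_1m$, that $w_{ii}=0$ and that neuron $i$ passes all $m$-tests. Then there is a $g_i\ge d/m$ such that, for all traces in $[0,1]$,
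\begin{equation}\label{eq:calib}
g_i\Big(\frac{s_E}{L_1}-L_1s_H-L_1m\Big)\ \le\ \mu_i\ \le\ g_i\Big(L_1s_E-\frac{s_H}{L_1}+L_1m\Big)\ ,
\end{equation}
where $s_E=\sum_{j\in E}s_{ij}$ and $s_H=\sum_{j\in H}s_{ij}$.
\end{lemma}

\begin{proof}
Write $w^\pm(A)=\sum_{j\in A}\max(\pm w_{ij},0)$ and $\tilde b=b_i-x_0$. The traces of $A$ lie in $[\lambda,1]$, so (H3) shows that passing the tests requires
\begin{align}
\tilde b+w^+(A)-\lambda w^-(A)&>d\qquad\text{if }|A\cap E|\ge|A\cap H|+m\ ,\label{eq:on}\\
-\tilde b+w^-(A)-\lambda w^+(A)&>d\qquad\text{if }|A\cap H|\ge|A\cap E|+m\ .\label{eq:off}
\end{align}
These conditions are symmetric under exchanging $E$ and $H$ and reversing the signs of $\tilde b$ and the weights. Put $N=\lceil2/\lambda\rceil$, take $L_1\ge N+1$, and define
\[
G^+=\max_{|A\cap E|\le Nm}w^+(A)\ ,\qquad G^-=\max_{|A\cap H|\le Nm}w^-(A)\ ,\qquad G=\max(G^+,G^-)\ .
\]
The sets in these maxima may contain any neurons of the other layers. Thus $G$ also accounts for synapses of the wrong sign and for synapses that are absent in the target.

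Apply \eqref{eq:on} to the $m$ neurons of $E$ with the smallest weights, and \eqref{eq:off} to the $m$ neurons of $H$ with the largest weights. This gives
\[
d-G^+/N<\tilde b<G^-/N-d\ .
\]
Hence $G>d$ and $|b_i|\le G+|x_0|\le G(1+|x_0|/d)$.

Let $A_0$ attain $G^-$ and contain only neurons with negative weights. For any $A\subseteq E$ of size $(N+1)m$, condition \eqref{eq:on} applies to $A\cup A_0$ and yields
\[
w^+(A)\ge\lambda G^--\tilde b\ge\lambda G^-/2\ .
\]
Since $w^+(A)\le2G^+$, we obtain $G^+\ge\lambda G^-/4$. By symmetry, both $G^+$ and $G^-$ are at least $\lambda G/4$. Every such $A$ therefore has $w^+(A)\ge\lambda^2G/8$. Splitting an arbitrary set $A$ into blocks now gives
\[
\frac{\lambda^2G}8\Big(\frac{|A\cap E|}{(N+1)m}-1\Big)\le w^+(A)\le G\Big(\frac{|A\cap E|}{Nm}+1\Big)\ .
\]
The same bounds hold for $w^-$ with $H$ in place of $E$. Apply them to $A=\{j\ne i:s_{ij}>x\}$ and integrate over $x\in[0,1]$. Together with the bound on $b_i$, this proves \eqref{eq:calib} with $g_i=G/m$.
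\end{proof}

The gains remain unconstrained, and a network might use very unequal gains to offset the ranking \eqref{eq:S}. We show that this exposes it to a different query.

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Put $L=2L_1/\lambda$ and take $M$ from Lemma~\ref{lem:trap}. Fix an integer $k$ that is large in terms of $L$, $M$ and $d$, and put
\[
m=\lfloor n/(7k^{11})\rfloor\ ,\qquad f=km\ .
\]
Choose $\Gamma$ so large that $m\ge1$ and $\eps m\ge4\ln(8k^5/\delta)$. In every $m$-test, the more probable value then has posterior probability at least $1-\delta$. Suppose that (i) does not hold. Then all $m$-tests are passed, and Lemma~\ref{lem:calib} assigns a gain $g_i\ge d/m$ to every neuron of $U\cup V$.

We use queries of the following form, with $a\in\{k,k^5\}$. In one of the layers $U,V$, leave free a set $P'$ of at most $2af$ neurons that contains a set $P$ of $p=af$ neurons. In the other, leave free a set $Q$ of $q=6a^2f$ neurons. Set $e=af$ neurons in the sensory layer of $P'$ to $1$, and $f$ neurons in the sensory layer of $Q$. Set all other neurons to $0$.

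The posterior is the machine of Lemma~\ref{lem:target}, so it is in mode $Q$ with probability at least $1-\exp(-\delta af)$. In the network, $s_E\ge\lambda e$ on $P'$ and $s_E\le f$ on $Q$. Since $e,f\ge km$ and $k$ is large, \eqref{eq:calib} implies \eqref{eq:signal}. Moreover $q\ge e$, $p\ge Mf$ and $\Lambda=\ln(2+6a)\le C\ln k$. Every gain satisfies $g_if\ge dk\ge M\Lambda$, which gives the first condition of \eqref{eq:costs} in both cases below. It remains to choose the sets so that the second condition holds.

Let $g_*$ be the smallest number such that one of $U,V$ contains at least $kf$ neurons of gain at most $g_*$. Each of the two layers then has fewer than $kf$ neurons of gain below $g_*$. Call a gain \emph{high} if it exceeds $k^2g_*$.

\medskip\noindent\emph{Case 1: one layer has fewer than $6k^2f$ high gains.} This layer has at least $n-kf-6k^2f\ge6k^{10}f$ neurons with gains in $[g_*,k^2g_*]$. Take $a=k^5$ and choose $Q$ among them. Choose $P'=P$ in the other layer, with gains at least $g_*$. Use case (a) of Lemma~\ref{lem:trap} with $g=g_*$ and $g'=k^2g_*$. Then
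\[
S=k^{15}g_*^2f^3\ ,\qquad|J|y^2=6k^{14}g_*^2f^3\ .
\]

\noindent\emph{Case 2: both layers have at least $6k^2f$ high gains.} Take $a=k$. Let $J$ consist of $kf$ neurons of gain at most $g_*$ in one layer. Choose $P$ among the high-gain neurons of that layer and $Q$ among those of the other layer, and put $P'=P\cup J$. Use case (b) with $g=k^2g_*$ and $g'=g_*$. Then
\[
S=k^7g_*^2f^3\ ,\qquad|J|y^2=36k^5g_*^2f^3\ .
\]

In both cases $S\ge M\Lambda|J|y^2$ for large $k$. By Lemma~\ref{lem:trap}, at late times the network is in mode $P$ with probability at least $1-6\exp(-f)$. Since $f\ge n/(14k^{10})$, enlarging $\Gamma$ gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Apply Theorem~\ref{thm:any} with $\delta=\min(\gamma,\frac18)$, and let $n$ be so large that $\exp(-n/\Gamma)\le\delta$. In case (i), the error is at least $\frac12-\gamma-\delta$. In case (ii), the RVs of the set $Q$ constructed above are exchangeable under the posterior, so each equals $1$ with probability at least $1-2\delta$. The average of $\bar z_i(t)$ over $Q$ has upper limit at most $2\delta$. Some $i\in Q$ therefore has an error with upper limit at least $1-4\delta\ge\frac12$. The last claim follows from (H3) with $w=0$ and $b_i=x_0$.
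\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{fiser} J.~Fiser, P.~Berkes, G.~Orb\'an and M.~Lengyel. Statistically optimal perception and learning: from behavior to neural representations. \emph{Trends Cogn. Sci.} 14:119--130, 2010.
\bibitem{buesing} L.~Buesing, J.~Bill, B.~Nessler and W.~Maass. Neural dynamics as sampling: a model for stochastic computation in recurrent networks of spiking neurons. \emph{PLoS Comput. Biol.} 7:e1002211, 2011.
\bibitem{source} M.~A. Petrovici, I.~Bytschok, J.~Bill, J.~Schemmel and K.~Meier. The high-conductance state enables neural sampling in networks of LIF neurons. arXiv:1601.00909, 2016.
\bibitem{pre} M.~A. Petrovici, J.~Bill, I.~Bytschok, J.~Schemmel and K.~Meier. Stochastic inference with spiking neurons in the high-conductance state. \emph{Phys. Rev. E} 94:042312, 2016. arXiv:1610.07161.
\bibitem{probst} D.~Probst et al. Probabilistic inference in discrete spaces can be implemented into networks of LIF neurons. \emph{Front. Comput. Neurosci.} 9:13, 2015. arXiv:1410.5212.
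\bibitem{kungl} A.~F. Kungl et al. Accelerated physical emulation of Bayesian inference in spiking neural networks. \emph{Front. Neurosci.} 13:1201, 2019. arXiv:1807.02389.
\bibitem{kades} L.~Kades and J.~M. Pawlowski. The discrete Langevin machine: bridging the gap between thermodynamic and neuromorphic systems. arXiv:1901.05214, 2019.
\bibitem{blume} L.~E. Blume. How noise matters. \emph{Games Econ. Behav.} 44:251--271, 2003.
\bibitem{sandholm} W.~H. Sandholm. Orders of limits for stationary distributions, stochastic dominance, and stochastic stability. \emph{Theor. Econ.} 5:1--26, 2010.
\bibitem{dokumaci} E.~Dokumac\i{} and W.~H. Sandholm. Large deviations and multinomial probit choice. \emph{J. Econ. Theory} 146:2151--2158, 2011.
\bibitem{fw} M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 1984.
\bibitem{ellison} G.~Ellison. Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. \emph{Rev. Econ. Stud.} 67:17--45, 2000.
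\end{thebibliography}

\end{document}
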